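\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsfonts,amsmath,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{hypothesis}{Hypothesis}

\title{A Direct Proof of Pepe's Theorem on Sontag's Formula for Retarded
Control-Affine Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of Pepe's theorem on the input-to-state
practical stabilization of retarded control-affine systems by a modified
Sontag formula. The assumptions are the original ones: completely
continuous and locally Lipschitz dynamics, a measurable and locally
essentially bounded actuator disturbance, and an invariantly
differentiable control Liapunov-Krasovskii functional satisfying Pepe's
regularity and growth conditions. Averaging the disturbance gives a
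dissipation inequality at every time. One comparison with a straight line
then gives the stability estimate, with the original gain and an explicit
transient bound. The only result quoted in the proof is the basic
existence, uniqueness and continuation theorem for retarded equations.
\end{abstract}

\section{Introduction}

Control Liapunov functions \cite{Artstein} yield explicit stabilizers for
control-affine systems through Sontag's formula \cite{SontagUniversal}.
For systems with delays, designs have been based on Razumikhin functions
and on Krasovskii functionals (see, for instance, \cite{Jankovic},
\cite{KarJiang}, \cite{Ren}). In \cite{Pepe12}, Pepe applies the formula
to a functional which is invariantly differentiable in the sense of Kim
\cite{KimBook}, alters it where its denominator is small, and adds the
damping term of \cite{SontagISS}. Theorem 1 in \cite{Pepe12} states that,
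under Hypothesis \ref{hyp} below, this feedback is locally Lipschitz and
renders the system input-to-state practically stable with respect to an
actuator disturbance. A related problem for switching retarded systems is
studied in \cite{HaidarPepe24} with Fr\'echet differentiable functionals.

The argument indicated in \cite[Remarks 1, 2]{Pepe12} is to bound the
derivative of the functional in Driver's form and then to appeal to the
Liapunov theorems for input-to-state stability in \cite{SontagISS},
\cite{PepeJiang}. With measurable disturbances, this route rests on four
auxiliary facts:
\begin{itemize}
\item[a)] Driver's derivative agrees, almost everywhere, with the Dini
derivative along a solution \cite{Pepe07a};
\item[b)] the functional is locally absolutely continuous along solutions
with smooth initial data \cite{Pepe07b};
\item[c)] estimates pass from smooth to continuous initial data, by
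density and continuous dependence \cite{Pepe07b};
\item[d)] a nonlinear differential inequality implies a bound of class
$\mathcal{KL}$ (see, for instance, \cite[Lemma 4.4]{LSW}).
\end{itemize}
Recent accounts of a)--c) are given in \cite[Sections 2.4, 2.6]{Survey}
and \cite[Remark 2.9]{MWCB}. One known alternative is to prove first that
piecewise constant inputs suffice \cite{HaidarPepe21}. Another is to start
from a Dini inequality valid at every time, as in
\cite[Definition 2.8]{MWCB}. That inequality must then be verified along
solutions, and combined with a version of d) for continuous functions
\cite{MirIto}.

In this paper we prove the whole of Pepe's theorem without any of a)--d),
and without approximating the input or the initial state. Two observations
make this possible. First, over a short interval the disturbance acts, to
first order, through its mean value, which obeys the same bound as the
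disturbance. The definition of invariant differentiability therefore gives
the Dini inequality at every time, for every continuous initial state.
Second, to bound the functional at a given time it is enough to compare it
with one straight line. This treats the transient and the residual error
together and produces the $\mathcal{KL}$ function in closed form.

The text of \cite{Pepe12} does not print a proof, and we have not had
access to the full texts of its extended version \cite{Pepe13} or of
\cite{HaidarPepe24}. Our comparison is thus with the routes described
above. The classical ingredients that we reuse are credited in Remark
\ref{credits}.

\medskip
{\bf Notations}

\noindent We write $R^+=[0,+\infty)$, $|\cdot|$ for the Euclidean norm or
the induced matrix norm, and $\|\cdot\|_\infty$ for the essential supremum
norm. The signal $d_{[0,t)}$ equals $d$ on $[0,t)$ and vanishes elsewhere;
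in particular $d_{[0,0)}=0$. Given $\Delta>0$, $\mathcal C$ is the space of
continuous functions $[-\Delta,0]\to R^n$ with the supremum norm, and
$\mathcal Q$ is the space of bounded right-continuous functions
$[-\Delta,0)\to R^n$ with finitely many discontinuities. The restriction
of $\phi\in\mathcal C$ to $[-\Delta,0)$ is $\phi_{[-\Delta,0)}$, and
$x_t(\tau)=x(t+\tau)$, $\tau\in[-\Delta,0]$. A map from $\mathcal C$ into a
Euclidean space is completely continuous if it is continuous and bounded
on bounded sets. A function $R^+\to R^+$ is of class $\mathcal K$ if it is
continuous, strictly increasing and zero at zero, and of class
$\mathcal K_\infty$ if it is also unbounded. A function $\beta(s,t)$ is of
class $\mathcal{KL}$ if it is of class $\mathcal K$ in $s$ and decreases
continuously to zero in $t$. Finally,
$D^+w(s)=\limsup_{h\to0^+}(w(s+h)-w(s))/h$.

\section{Preliminaries}

We study the system
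\begin{equation}\label{system}
\dot x(t)=f(x_t)+g(x_t)\bigl(u(t)+d(t)\bigr),\quad t\ge0,
\qquad x_0\in\mathcal C,
\end{equation}
where $f:\mathcal C\to R^n$ and $g:\mathcal C\to R^{n\times m}$ are
completely continuous and locally Lipschitz, $u$ is the control, and the
disturbance $d:R^+\to R^m$ is measurable and locally essentially bounded.

We use the following standard fact (see
\cite[Sections 2.2, 2.3, 2.6]{HaleLunel}). If $u(t)$ is a completely
continuous and locally Lipschitz function of $x_t$, then (\ref{system})
has a unique maximal solution. It is continuous on $[-\Delta,t_{\max})$,
$0<t_{\max}\le+\infty$, and satisfies the integrated form of
(\ref{system}). If $t_{\max}<+\infty$, it is unbounded. Note that
$t\mapsto x_t$ is continuous, since $x$ is uniformly continuous on compact
intervals.

Given $x\in R^n$, $\phi\in\mathcal Q$ and a continuous function
$\mathcal Y:[0,\Delta]\to R^n$ with $\mathcal Y(0)=x$, define
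$\psi_h\in\mathcal Q$, $h\in[0,\Delta)$, by
\[
\psi_h(\tau)=
\begin{cases}
\phi(\tau+h), & \tau\in[-\Delta,-h),\\
\mathcal Y(\tau+h), & \tau\in[-h,0).
\end{cases}
\]

\begin{definition}[see \cite{KimBook}, \cite{Pepe12}]
A functional $V:R^n\times\mathcal Q\to R^+$ is invariantly differentiable
if the following holds at every $(x,\phi)$. The gradient $V_x(x,\phi)$
with respect to $x$ exists; the right derivative $\partial V(x,\phi)$ of
$h\mapsto V(x,\psi_h)$ at $0$ exists, is finite and is the same for all
$\mathcal Y$; and, for each $\mathcal Y$, as $z\to0$ in $R^n$ and
$h\to0^+$,
\begin{equation}\label{expansion}
V(x+z,\psi_h)-V(x,\phi)=V_x(x,\phi)z+\partial V(x,\phi)h+o(|z|+h).
\end{equation}
\end{definition}

For $\phi\in\mathcal C$, let $W(\phi)$, $P(\phi)$, $J(\phi)$ be the values
of $V$, $V_x$, $\partial V$, respectively, at
$(\phi(0),\phi_{[-\Delta,0)})$. The class $\mathcal V$ consists of the
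invariantly differentiable functionals for which $W$ is locally Lipschitz
and $P$, $J$ are completely continuous and locally Lipschitz.

\section{Main Results}

For $V\in\mathcal V$, define the following maps on $\mathcal C$, where $b$
takes row vectors as values:\footnote{We correct two misprints of
\cite{Pepe12}. The map $a$ takes values in $R$, not in $R^+$. The remainder
in (\ref{expansion}) is printed there with a further variable $\tau$, which
occurs nowhere else in the formula and is omitted here.}
\[
a=Pf+J,\qquad b=Pg,\qquad \sigma=\sqrt{a^2+|b|^4}.
\]
For $r>0$, the modified Sontag formula is defined in \cite{Pepe12}
separately for $|b|>r$ and for $|b|\le r$. The two cases together read
\begin{equation}\label{kr}
k_r=-\frac{a+\sigma}{\max\{|b|^2,r^2\}}\,b^T .
\end{equation}

\begin{hypothesis}[Hypothesis 1 in \cite{Pepe12}]\label{hyp}
There are $V\in\mathcal V$, functions
$\alpha_1,\alpha_2,\alpha_3,\gamma_a,\overline\gamma_a$ of class
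$\mathcal K_\infty$, a functional $M_a:\mathcal C\to R^+$ with
$\gamma_a(|\phi(0)|)\le M_a(\phi)\le\overline\gamma_a(\|\phi\|_\infty)$,
and reals $r,p>0$ such that, for all $\phi\in\mathcal C$:
\begin{itemize}
\item[i)] $\alpha_1(|\phi(0)|)\le W(\phi)\le\alpha_2(M_a(\phi))$;
\item[ii)] $a(\phi)\le0$ whenever $b(\phi)=0$;
\item[iii)] $\sigma(\phi)\ge\alpha_3(M_a(\phi))$;
\item[iv)] $a(\phi)\le p|b(\phi)|$ whenever $0<|b(\phi)|\le r$.
\end{itemize}
\end{hypothesis}

Introduce the $\mathcal K_\infty$ functions
\[
\alpha=\alpha_3\circ\alpha_2^{-1},\qquad
\rho=\alpha_1^{-1}\circ\alpha^{-1},\qquad
\eta=(\alpha_2+\alpha_3)\circ\overline\gamma_a,
\]
and set
\begin{equation}\label{gains}
\beta(s,t)=\rho\left(\frac{2\eta(s)}{1+t}\right),\qquad
\gamma(s)=\rho(s^2).
\end{equation}
Then $\beta$ is of class $\mathcal{KL}$, $\gamma$ is of class
$\mathcal K$, and neither depends on $r$, $p$ or the parameter $q$ below.

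\begin{theorem}[Theorem 1 in \cite{Pepe12}, with $\beta$, $\gamma$ explicit]
\label{main}
Under Hypothesis \ref{hyp}:
\begin{itemize}
\item[1)] $k_r$ is completely continuous and locally Lipschitz on
$\mathcal C$;
\item[2)] for every $q>0$, every $x_0\in\mathcal C$ and every measurable,
locally essentially bounded $d$, the solution of (\ref{system}) with
\begin{equation}\label{feedback}
u(t)=k_r(x_t)-qb^T(x_t)
\end{equation}
is defined for all $t\ge0$ and satisfies
\begin{equation}\label{isps}
|x(t)|\le\beta(\|x_0\|_\infty,t)
+\gamma\left(\sqrt{\frac2q}\,\|d_{[0,t)}\|_\infty\right)
+\gamma\left(\sqrt{\frac2q}\,(2p+r)\right).
\end{equation}
\end{itemize}
\end{theorem}

\begin{IEEEproof}
1) The maps $a$, $b$ are completely continuous and locally Lipschitz, being
sums of products of such maps. The right-hand side of (\ref{kr}), as a
function of $(a,b)\in R^{1+m}$, is Lipschitz on bounded sets, because
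$\sigma$ is the Euclidean norm of $(a,|b|^2)$ and the denominator is at
least $r^2$. The claim follows by composition.

2) By 1), the closed loop has a unique maximal solution. Fix
$t\in[0,t_{\max})$ and put
\[
\delta=\|d_{[0,t)}\|_\infty,\qquad
c=\frac{(2p+r+\delta)^2}{4q},\qquad
w(s)=W(x_s),\quad s\in[0,t].
\]
The function $w$ is continuous.

{\it The feedback.} If $|b|>r$, then $a+bk_r+\sigma=0$. If $|b|\le r$, then
$bk_r\le0$ since $a+\sigma\ge0$, and $a\le p|b|$ by ii) and iv), so that
\[
a+bk_r+\sigma\le a+|a|+|b|^2\le(2p+r)|b|.
\]
Moreover $\sigma\ge\alpha(W)$, by i) and iii). Hence, everywhere on
$\mathcal C$ and for all $v\in R^m$ with $|v|\le\delta$,
\begin{equation}\label{algebra}
a+b(k_r-qb^T+v)\le-\sigma+(2p+r+\delta)|b|-q|b|^2\le c-\alpha(W).
\end{equation}

{\it The mean of the disturbance.} Let $s\in[0,t)$ and
$0<h<\min\{\Delta,t-s\}$. The mean $v_h$ of $d$ over $[s,s+h]$ satisfies
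$|v_h|\le\delta$. Since $f(x_\theta)$, $g(x_\theta)$, $u(\theta)$ are
continuous in $\theta$ and $|d|\le\delta$ almost everywhere on $[0,t)$,
integration of (\ref{system}) gives, as $h\to0^+$,
\[
z_h:=x(s+h)-x(s)=h\bigl[f(x_s)+g(x_s)(u(s)+v_h)\bigr]+o(h)=O(h).
\]
Apply (\ref{expansion}) at $(x(s),(x_s)_{[-\Delta,0)})$ with $z=z_h$ and
$\mathcal Y(\theta)=x(\min\{s+\theta,t\})$. For this choice
$\psi_h=(x_{s+h})_{[-\Delta,0)}$, and therefore
\[
w(s+h)-w(s)=h\bigl[a(x_s)+b(x_s)(u(s)+v_h)\bigr]+o(h).
\]
By (\ref{algebra}) with $v=v_h$,
\begin{equation}\label{dini}
D^+w(s)\le c-\alpha(w(s))\qquad\text{for every } s\in[0,t).
\end{equation}

{\it The straight line.} Take any $\mu>\bigl(w(0)+\alpha(w(0))\bigr)/(1+t)$
and let
\[
\ell(s)=\alpha^{-1}(c+\mu)+\mu(t-s),\qquad s\in[0,t].
\]
By the choice of $\mu$, either $\mu t>w(0)$ or $\mu>\alpha(w(0))$, and in
both cases $w(0)<\ell(0)$. So there is a largest $s\in[0,t]$ with
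$w(s)\le\ell(s)$. Suppose that $s<t$. Then $w>\ell$ on $(s,t]$ and, by
continuity, $w(s)=\ell(s)>\alpha^{-1}(c+\mu)$. With (\ref{dini}) this gives
the contradiction
\[
-\mu\le D^+w(s)\le c-\alpha(w(s))<-\mu .
\]
Thus $s=t$, that is, $w(t)\le\alpha^{-1}(c+\mu)$.

By i), $|x(t)|\le\rho(c+\mu)$ and
$w(0)+\alpha(w(0))\le\eta(\|x_0\|_\infty)$. Letting $\mu$ decrease to its
lower bound, we obtain, for every $t\in[0,t_{\max})$,
\begin{equation}\label{explicit}
|x(t)|\le\rho\left(\frac{\eta(\|x_0\|_\infty)}{1+t}
+\frac{\bigl(2p+r+\|d_{[0,t)}\|_\infty\bigr)^2}{4q}\right).
\end{equation}
The right-hand side is bounded on bounded time intervals, so
$t_{\max}=+\infty$. Finally, using $y_1+y_2\le2\max\{y_1,y_2\}$ twice, the
argument of $\rho$ in (\ref{explicit}) is at most
\[
\max\left\{\frac{2\eta(\|x_0\|_\infty)}{1+t},\
\frac2q\|d_{[0,t)}\|_\infty^2,\ \frac2q(2p+r)^2\right\}.
\]
The values of $\rho$ at these three numbers are the three terms of
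(\ref{isps}).
\end{IEEEproof}

\begin{remark}
The gain in (\ref{gains}) is
$\gamma(s)=\alpha_1^{-1}\circ\alpha_2\circ\alpha_3^{-1}(s^2)$, exactly the
one given in \cite[Remark 2]{Pepe12}. The proof shows that the sum in
(\ref{isps}) may be replaced by the largest of its terms. It also uses only
the continuity of $W$. The Lipschitz property of $W$, which is assumed in
fact a) of the Introduction, is not needed.
\end{remark}

\begin{remark}
It matters that (\ref{dini}) holds at every time. An inequality valid
almost everywhere does not control a merely continuous function, as the
Cantor function shows, and this is the reason for facts b) and c). We never
need the means $v_h$ to converge as $h\to0^+$, because (\ref{algebra}) is
uniform in $v$. Hence no exceptional set of times arises.
\end{remark}

\begin{remark}
The theorem in \cite{Pepe12} prescribes no rate of decay, and we do not
claim that the rate in (\ref{gains}) is optimal. When $\alpha$ is linear,
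for instance, (\ref{dini}) gives an exponentially decaying transient
for $w$.
\end{remark}

\begin{remark}\label{credits}
The feedback, the hypothesis and the estimate (\ref{isps}) are due to Pepe
\cite{Pepe12}. The bound on $a+\sigma$ is the one commonly used to deduce
continuity of Sontag's formula from the small control property (see
\cite{SontagUniversal}). The completion of the square in (\ref{algebra})
goes back to \cite{SontagISS}. Differentiation along solutions by means of
(\ref{expansion}) belongs to Kim's calculus \cite{KimBook}. Dini
inequalities valid at every time are standard for infinite dimensional
systems (see \cite{MirIto}, \cite{MWCB}). The last-contact argument is
classical in the theory of differential inequalities \cite{Walter}, and so
is, in stability theory, the fact that a Liapunov functional decreases at
least linearly above a given level. The simplification offered here lies in
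obtaining (\ref{dini}) from the means $v_h$, and in choosing $\ell$ so that
a single comparison yields (\ref{explicit}).
\end{remark}

\section{Conclusions}

We have proved Pepe's theorem under its original hypotheses and with its
original gain. The regularity of the feedback is read off from formula
(\ref{kr}). The stability estimate follows from an algebraic inequality,
the expansion which defines invariant differentiability, and a comparison
with a straight line. No Liapunov-Krasovskii stability theorem is invoked,
and the resulting bound (\ref{explicit}) is explicit in the data of
Hypothesis \ref{hyp}.

\begin{thebibliography}{99}

\bibitem{Artstein} Z. Artstein, ``Stabilization with relaxed controls,''
{\it Nonlinear Analysis}, Vol. 7, pp. 1163--1173, 1983.

\bibitem{Survey} A. Chaillet, I. Karafyllis, P. Pepe, and Y. Wang, ``The
ISS framework for time-delay systems: a survey,'' arXiv:2206.06167, 2022.

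\bibitem{HaidarPepe21} I. Haidar and P. Pepe, ``Lyapunov-Krasovskii
characterization of the input-to-state stability for switching retarded
systems,'' {\it SIAM Journal on Control and Optimization}, Vol. 59,
pp. 2997--3016, 2021.

\bibitem{HaidarPepe24} I. Haidar and P. Pepe, ``On input-to-state
stabilization of switching retarded control systems,'' {\it IEEE Control
Systems Letters}, Vol. 8, pp. 1439--1444, 2024.

\bibitem{HaleLunel} J. K. Hale and S. M. Verduyn Lunel, {\it Introduction
to Functional Differential Equations}, Springer, 1993.

\bibitem{Jankovic} M. Jankovic, ``Control Lyapunov-Razumikhin functions and
robust stabilization of time delay systems,'' {\it IEEE Transactions on
Automatic Control}, Vol. 46, pp. 1048--1060, 2001.

\bibitem{KarJiang} I. Karafyllis and Z.-P. Jiang, ``Necessary and
sufficient Lyapunov-like conditions for robust nonlinear stabilization,''
{\it ESAIM: Control, Optimisation and Calculus of Variations}, Vol. 16,
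pp. 887--928, 2010.

\bibitem{KimBook} A. V. Kim, {\it Functional Differential Equations:
Application of i-Smooth Calculus}, Kluwer, 1999.

\bibitem{LSW} Y. Lin, E. D. Sontag, and Y. Wang, ``A smooth converse
Lyapunov theorem for robust stability,'' {\it SIAM Journal on Control and
Optimization}, Vol. 34, pp. 124--160, 1996.

\bibitem{MirIto} A. Mironchenko and H. Ito, ``Characterizations of integral
input-to-state stability for bilinear systems in infinite dimensions,''
arXiv:1406.2458, 2014.

\bibitem{MWCB} A. Mironchenko, F. Wirth, A. Chaillet, and L. Brivadis, ``A
superposition approach for the ISS Lyapunov-Krasovskii theorem with
pointwise dissipation,'' arXiv:2603.15346, 2026.

\bibitem{Pepe07a} P. Pepe, ``On Liapunov-Krasovskii functionals under
Carath\'eodory conditions,'' {\it Automatica}, Vol. 43, pp. 701--706, 2007.

\bibitem{Pepe07b} P. Pepe, ``The problem of the absolute continuity for
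Lyapunov-Krasovskii functionals,'' {\it IEEE Transactions on Automatic
Control}, Vol. 52, pp. 953--957, 2007.

\bibitem{Pepe12} P. Pepe, ``On Sontag's formula for the input-to-state
practical stabilization of retarded control-affine systems,''
arXiv:1206.4240, 2012.

\bibitem{Pepe13} P. Pepe, ``On Sontag's formula for the input-to-state
practical stabilization of retarded control-affine systems,'' {\it Systems
\& Control Letters}, Vol. 62, pp. 1018--1025, 2013.

\bibitem{PepeJiang} P. Pepe and Z.-P. Jiang, ``A Lyapunov-Krasovskii
methodology for ISS and iISS of time-delay systems,'' {\it Systems \&
Control Letters}, Vol. 55, pp. 1006--1014, 2006.

\bibitem{Ren} W. Ren, R. M. Jungers, and D. V. Dimarogonas, ``Razumikhin
and Krasovskii approaches for safe stabilization,'' arXiv:2204.12106, 2022.

\bibitem{SontagISS} E. D. Sontag, ``Smooth stabilization implies coprime
factorization,'' {\it IEEE Transactions on Automatic Control}, Vol. 34,
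pp. 435--443, 1989.

\bibitem{SontagUniversal} E. D. Sontag, ``A `universal' construction of
Artstein's theorem on nonlinear stabilization,'' {\it Systems \& Control
Letters}, Vol. 13, pp. 117--123, 1989.

\bibitem{Walter} W. Walter, {\it Differential and Integral Inequalities},
Springer, 1970.

\end{thebibliography}
\end{document}
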